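# State Estimation without an Honest Majority for Controllable Nonlinear Systems on Compact Manifolds under Irreversible Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation for discrete-time nonlinear systems when $q$ of $p$ sensors are attacked through known continuous channels. A channel is *irreversible* if it cannot turn two distinct readings into each other, even in the limit. One-sided bias, attenuation and amplification are examples. We consider invertible, approximately controllable $C^1$ plants on compact manifolds without boundary. Under irreversible attacks, we prove that an input-to-state stable observer for every $p-q$ sensors suffices for secure estimation, for any $q<p$. The error bound is independent of the attack. It holds in the worst case if the plant has no input or is probed by a public rule, and in probability if the input is random and unpredictable. The condition on the channel is exact: for every reversible channel, some plant of this class needs an honest majority. For one-sided attacks, we also give an estimator without an observer bank, under embedding, growth and excitation conditions, and an exact solvability test for linear plants.

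*Keywords:* Nonlinear observers; multi-observer; sensor attacks; attack channels.

## 1 Introduction

Networked control systems rely on measurements that an adversary may be able to alter. What the adversary can do often depends on the physics of the sensor. An authenticated ranging signal can be delayed but not advanced, and shading a photodetector can only reduce its reading. Attacks of this kind can still be large and coordinated, so an estimator must be protected against them.

For linear systems and unrestricted attacks on $q$ of $p$ sensors, the state can be reconstructed exactly when the system is observable from every $p-2q$ sensors [2,3]. In particular, most sensors must be honest. In [1], Yang, Murguia, Kuijper and Nešić extend the multi-observer of [3] to general nonlinear systems, using observers for all subsets of $p-q$ and of $p-2q$ sensors. Later nonlinear designs keep this redundancy requirement [4–6]; see also the survey [7]. Watermarking and moving-target defenses obtain further guarantees from a signal kept secret from the attacker [8,9].

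The model in [1] has an unusual feature: the attack enters each sensor through an arbitrary nonlinear function. The estimator there makes no use of this function. Here we ask which attack functions actually force the factor two, and with it the honest majority.

Restricted errors are known to help in static problems, including asymmetric codes [10], secure positioning [11] and nonnegative sparse recovery [12]. A restriction alone is not enough, however. If a constant $x$ is measured by $y_1=x+a_1$ and $y_2=-x+a_2$ with $a_i\ge0$, one attacked sensor makes estimation impossible. We show that this obstruction disappears for invertible controllable plants on compact manifolds without boundary, such as phase and attitude dynamics. If the channels are irreversible, the observers for $p-q$ sensors are all that is needed (Theorems 1 and 2). These are the observers one would use if the attacked set were known. For every reversible channel, the statement fails (Theorem 3).

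The idea is to test each observer against *all* readings, asking whether the channels could have produced them from its estimate. An accurate estimate passes, up to noise. A wrong estimate that passes for every input would lead either to two exchangeable readings or to a function on the manifold with no maximum. Neither is possible.

Reversibility plays a role similar to symmetrizability of arbitrarily varying channels [13]. Our discounted residual tests are modeled on supervisory observers [14] and full information estimation [15]. The rank argument in Theorem 1 follows [16], and the cone argument for linear plants is dual to the one for controllability with positive inputs [17].

Section 2 fixes notation. Section 3 treats the noise-free case, and Section 4 gives the robust estimator and the converse. Section 5 treats one-sided attacks on further classes of plants. Section 6 addresses isolation, and Section 7 concludes.

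## 2 Notation

We write $|v|$ for the Euclidean norm and $v^J$ for the entries of $v$ indexed by $J$. The entrywise positive and negative parts are $v_+$ and $v_-$, so $v=v_+-v_-$. Distances to subsets of $\mathbb R^2$ and between input words use the maximum norm. The classes K and KL have their usual meaning.

A *word* $\omega=(u_0,\dots,u_{N-1})$ is a finite input sequence, and $\omega|j$ consists of its first $j$ entries. The map $f_\omega$ applies $f(\cdot,u_0),\dots,f(\cdot,u_{N-1})$ in order. For the empty word it is the identity.

## 3 Irreversible Attacks (Noise-free Case)

Consider the system

$$
x^+=f(x,u)+d,\qquad y_i=g_i\big(h_i(x)+m_i,\,a_i\big)+\tilde m_i,\quad i=1,\dots,p. \tag{1}
$$

The state stays in a closed set $M\subseteq\mathbb R^n$, which is a $C^1$ submanifold without boundary, not necessarily connected. The known input takes values in a compact set $U$.

The maps $f$ and $\partial f/\partial x$ are continuous on $\mathbb R^n\times U$, with $f(M,u)\subseteq M$, and each $h_i:\mathbb R^n\to\mathbb R$ is $C^1$. On $M$, the maps $f(\cdot,u)$ and $h_i$ have a common Lipschitz constant $L\ge1$. Each *channel* $g_i:\mathbb R^2\to\mathbb R$ is known and continuous, with $g_i(s,0)=s$. The disturbance and noises satisfy $|d|,|m_i|,|\tilde m_i|\le\delta$.

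**Assumption 1.** There is a fixed unknown set $W$, with $\operatorname{card}(W)\le q<p$, such that $a_i\equiv0$ for $i\notin W$. For $i\in W$, the signal $a_i$ is arbitrary.

**Definition 1** (Irreversible Channel). Let $R_i$ be the closure of $\{(s,g_i(s,a)):s,a\in\mathbb R\}$. The channel is *irreversible* if $(s,t)\in R_i$ and $(t,s)\in R_i$ imply $s=t$. Otherwise it is *reversible*.

The channels $s+a^2$, $s/(1+a^2)$ and $s(1+a^2)$ are irreversible. So is $s+a^2\sin(s)/(1+a^2)$, whose direction of attack depends on the reading. The channels $s+a$ and $s+\epsilon\sin a$, $\epsilon>0$, are reversible.

**Assumption 2.** The manifold $M$ is compact and each $f(\cdot,u)$ is a diffeomorphism of $M$. For every $x\in M$, the set of points $f_\omega(x)$, over all words $\omega$, is dense in $M$.

**Assumption 3.** For each sensor set $J$ with $\operatorname{card}(J)=p-q$ there is an observer

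$$
z_J^+=\Gamma_J(z_J,y^J,u),\qquad \hat x_J=\eta_J(z_J,y^J)\in M,
$$

with a fixed initial state. There are $\beta\in$ KL and $\gamma\in$ K such that, if $a^J\equiv0$, the error $e_J=\hat x_J-x$ satisfies

$$
|e_J(k)|\le\beta(|e_J(0)|,k)+\gamma(\delta) \tag{2}
$$

for all $x(0)\in M$, all inputs and all $k\ge0$.

This is the observer property of [1], in global form and without a practical offset. Nothing is assumed about smaller sensor sets.

**Lemma 1.** *Let $R$ be the relation of an irreversible channel, and write $s\rightsquigarrow t$ for $(s,t)\in R$.*

*(a) There is a continuous $w:\mathbb R\to\mathbb R$, with nowhere dense zero set, such that $w(s)(t-s)\ge0$ whenever $s\rightsquigarrow t$.*

*(b) Every bounded sequence with $s_{l+1}\rightsquigarrow s_l$ for all $l$ converges.*

**Proof:** Steps can be *shortened*: if $s\rightsquigarrow t$ and $t'$ lies between $s$ and $t$, then $s\rightsquigarrow t'$. This holds for the pairs $(s,g(s,a))$ by the intermediate value theorem, and it passes to the closure.

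(a) Let $D$ be the open set of $s$ such that $g(s,a)<s$ for some $a$. No $s\in D$ has $g(s,a')>s$ for any $a'$. Otherwise, by continuity, all readings near $s$ could be moved a fixed distance in both directions, and two of them could be exchanged. Set

$$
w(s)=\min\{1,\operatorname{dist}(s,D)\}-\min\{1,\operatorname{dist}(s,\mathbb R\setminus D)\}.
$$

Its zero set is the boundary of $D$, which is nowhere dense. We have $w(s)(g(s,a)-s)\ge0$, and this inequality also passes to the closure.

(b) We first show that no cycle passes through two or more distinct points. Otherwise take a shortest one, whose points are then distinct, and let $b_0<b_1$ be its two smallest points. Shortening the step that leaves $b_0$ gives $b_0\rightsquigarrow b_1$. Let $b'\ge b_1$ be the predecessor of $b_0$. If $b'=b_1$, the channel is reversible. If $b'>b_1$, then $b'\rightsquigarrow b_1$, which gives a shorter cycle omitting $b_0$.

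Suppose $s_{l+1}<s_l$. Then $s_{l+1}<s_j$ for all $j\le l$. Otherwise some step of the path $s_l\rightsquigarrow\dots\rightsquigarrow s_j$ could be shortened to end at $s_{l+1}$, closing a cycle. The case $s_{l+1}>s_l$ is symmetric.

Hence each $s_l$ equals $\min_{j\le l}s_j$ or $\max_{j\le l}s_j$. These two sequences have limits $\underline s$ and $\overline s$. If $s_l$ does not converge, then $\underline s<\overline s$, and $s_l$ switches between the running minimum and maximum infinitely often in both directions. Since $R$ is closed, $\underline s\rightsquigarrow\overline s\rightsquigarrow\underline s$, a contradiction. ∎

For a sensor set $I$, states $x',x\in M$ and a word $\omega\in U^N$, define

$$
r_I(x',x,\omega)=\max_{i\in I,\ 0\le j\le N}\operatorname{dist}\Big(\big(h_i(f_{\omega|j}(x')),\,h_i(f_{\omega|j}(x))\big),\,R_i\Big).
$$

This measures how far the honest readings generated by $x$ are from anything an attacker could produce from $x'$.

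**Theorem 1.** *Let Assumptions 2 and 3 hold and let all channels be irreversible. There are $N\ge1$ and $c\ge1$ with the following property. For every $I$ with $\operatorname{card}(I)=p-q$ and all $x',x\in M$, there is a word $\omega\in U^N$ such that*

$$
|x'-x|\le c\,r_I(x',x,\omega') \tag{3}
$$

*for every $\omega'\in U^N$ within distance $1/c$ of $\omega$.*

**Proof:** The claim persists when $N$ and $c$ increase, so we may fix $I$. Let $\mathcal O$ be the family of functions $\varphi=h_i\circ f_\omega$, with $i\in I$ and $\omega$ any word. For such a $\varphi$, write $R_\varphi$ and $w_\varphi$ for the relation of sensor $i$ and its function from Lemma 1(a). We use three facts.

**(F1)** A nonempty closed subset of $M$ that every $f(\cdot,u)$ maps into itself equals $M$. This follows from Assumption 2.

**(F2)** If all members of $\mathcal O$ agree at $x$ and $x'$, then $|f_\omega(x)-f_\omega(x')|\le2\beta(\operatorname{diam}M,k)$ for every word of length $k$. Indeed, observer $I$ receives the same data from both states.

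**(F3)** Let $x_l\ne x_l'$ both tend to $x$, with $(x_l-x_l')/|x_l-x_l'|\to v$, so that $v$ is a unit tangent vector at $x$. Suppose $\varphi_l\to\varphi\in\mathcal O$ in $C^1$ near $x$, and

$$
\operatorname{dist}\big((\varphi_l(x_l'),\varphi_l(x_l)),R_\varphi\big)=o(|x_l-x_l'|).
$$

Then

$$
w_\varphi(\varphi(x))\,d\varphi(x)v\ge0. \tag{4}
$$

To see this, take nearest points $(s_l,t_l)\in R_\varphi$. Then $s_l\to\varphi(x)$ and $(t_l-s_l)/|x_l-x_l'|\to d\varphi(x)v$, so Lemma 1(a) gives (4).

*Step 1: the differentials of $\mathcal O$ have full rank everywhere.* Let $\varrho(x)$ be their rank on the tangent space at $x$. It is maximal on a nonempty open set, and $\varrho(x)\ge\varrho(f_\omega(x))$. Every state can reach that open set, so $\varrho$ is constant.

Near any point, $\varrho$ members of $\mathcal O$ form part of a coordinate chart, and the other members are constant along the remaining coordinates. Thus the components of the common level sets of $\mathcal O$ are compact manifolds without boundary, of dimension $\dim M-\varrho$.

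Suppose this dimension is positive. A finite cover by such charts bounds the diameters of the components away from zero. Each $f_\omega$ maps a component into a component. The image is both compact and relatively open, so it is the whole component. For long words this contradicts (F2).

*Step 2: no unit tangent vector satisfies (4) for all $\varphi\in\mathcal O$.* Let $S$ be the compact set of pairs $(x,v)$ that do, and suppose it is nonempty. The differential of $f(\cdot,u)$, followed by normalization, maps $S$ into itself. By (F1), $S$ contains a vector at every point of $M$.

By Step 1, finitely many members of $\mathcal O$ form a chart on some open set $O$. Coordinate functions are open maps, and the zero sets of the $w_\varphi$ are closed and nowhere dense. We can therefore shrink $O$ so that $w_\varphi\circ\varphi$ has no zero on $O$ for these members.

Take $(x,v)\in S$ and a word with $f_\omega(x)\in O$. The vector $df_\omega(x)v$ is nonzero, so some coordinate has nonzero derivative along it. Hence (4) is strict for some $\varphi\in\mathcal O$. By compactness, there are $\varphi_1,\dots,\varphi_K\in\mathcal O$ such that, at each element of $S$, (4) is strict for at least one of them. Define

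$$
H(x)=\sum_{l=1}^K\int_0^{\varphi_l(x)}w_{\varphi_l}(s)\,ds .
$$

Then $dH(x)v>0$ on $S$. But $M$ is compact and has no boundary, so $H$ has a maximum on $M$, where its derivative along every tangent vector vanishes. Since $S$ contains a vector at that point, we have a contradiction.

*Step 3: no wrong state is compatible with every input.* Let

$$
Z=\{(x',x)\in M^2:\ x'\ne x,\ (\varphi(x'),\varphi(x))\in R_\varphi\text{ for all }\varphi\in\mathcal O\}.
$$

By (F3) and Step 2, $Z$ stays away from the diagonal, so it is compact. Each $f(\cdot,u)$ is injective, so applying it to both entries maps $Z$ into itself.

Suppose $Z$ is nonempty. By (F1), its second projection is all of $M$. We can then choose $x^0,x^1,\dots$ with $(x^{l+1},x^l)\in Z$. By Lemma 1(b), $\varphi(x^l)$ converges for each $\varphi\in\mathcal O$. A limit point of the pairs $(x^{l+1},x^l)$ is therefore an element of $Z$ at whose two entries all members of $\mathcal O$ agree. Its images remain in $Z$, yet approach the diagonal by (F2). Hence $Z$ is empty.

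*Step 4: uniformity.* Suppose the theorem fails for $N=c=l$, for every $l$, at a pair $x_l'\ne x_l$. Pass to a subsequence along which the pairs and their normalized differences converge.

Fix $\varphi=h_i\circ f_\omega$ and, for large $l$, extend $\omega$ to length $l$. The failure of (3) gives words $\omega_l\to\omega$, of the same length as $\omega$, such that $\varphi_l=h_i\circ f_{\omega_l}$ satisfies

$$
\operatorname{dist}\big((\varphi_l(x_l'),\varphi_l(x_l)),R_i\big)<|x_l-x_l'|/l .
$$

Also $\varphi_l\to\varphi$ in $C^1$ on compact sets. Since $\varphi$ was arbitrary, Step 3 shows that the limit pair is diagonal. Then (F3) contradicts Step 2. ∎

## 4 Robust Multi-Observer Estimator

Run the observers of Assumption 3. For each $J$, compute

$$
\rho_J(k)=\max\Big\{\big|\hat x_J(k)-f(\hat x_J(k-1),u(k-1))\big|,\ \max_{1\le i\le p}\operatorname{dist}\big((h_i(\hat x_J(k)),y_i(k)),R_i\big)\Big\},
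$$

omitting the first term at $k=0$. With $\pi_J(-1)=0$, set

$$
\pi_J(k)=\max\{\tfrac12\pi_J(k-1),\rho_J(k)\},\qquad
\sigma(k)\in\arg\min_J\pi_J(k),\qquad
\hat x(k)=\hat x_{\sigma(k)}(k). \tag{5}
$$

The estimator does not use $\delta$.

**Assumption 4.** One of the following holds.

- **(a) No input.** The set $U$ is a single point.
- **(b) Public probing.** Time is divided into periods of a fixed length $T$. Each period contains a slot of $N$ steps for every ordered pair $(J,I)$ of sets of $p-q$ sensors. In a slot starting at $t$, the input is the word given by Theorem 1 for $I$ and $(x',x)=(\hat x_J(t),\hat x_I(t))$. Outside the slots the input is arbitrary.
- **(c) Random input.** Each $u(k)$ has one fixed distribution with support $U$, and is independent of $(y(0),\dots,y(k),u(0),\dots,u(k-1))$.

In (a) and (b), the attacker may know everything. In (c), the attacker may see each input once it is drawn.

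**Theorem 2.** *Consider system (1) and estimator (5), with $e=\hat x-x$ and $e_0=\max_J|e_J(0)|$. Let Assumptions 1–4 hold and let all channels be irreversible. There are $\bar\beta\in$ KL and $\bar\gamma\in$ K such that*

$$
|e(k)|\le G(k)\big(\bar\beta(e_0,k)+\bar\gamma(\delta)\big),\qquad k\ge0. \tag{6}
$$

*In cases (a) and (b), $G$ is a constant. In case (c), there are $C,\alpha>0$ with $\Pr(G(k)>s)\le Cs^{-\alpha}$ for all $k$ and all $s\ge1$. The comparison functions and constants do not depend on the attack.*

**Proof:** Fix an attack-free set $I$ of $p-q$ sensors, and let

$$
E(k)=\delta+2^{-k}e_0+\max_{j\le k}2^{j-k}|e_I(j)| .
$$

By (2), $E(k)\le\bar\beta(e_0,k)+\bar\gamma(\delta)$, where

$$
\bar\beta(s,k)=2^{-k}s+\max_{j\le k}2^{j-k}\beta(s,j),\qquad \bar\gamma(s)=s+\gamma(s).
$$

For every sensor, attacked or not, $(h_i(x)+m_i,\,y_i-\tilde m_i)\in R_i$. The two terms of $\rho_I(j)$ are therefore at most $|e_I(j)|+L|e_I(j-1)|+\delta$ and $L|e_I(j)|+\delta$. It follows that

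$$
\pi_{\sigma(k)}(k)\le\pi_I(k)\le3LE(k). \tag{7}
$$

Call a time $t$ *revealing for $J$* if (3) holds with $x'=\hat x_J(t)$, $x=\hat x_I(t)$ and $\omega'=(u(t),\dots,u(t+N-1))$. Let $t_J(k)$ be the last such time not exceeding $k-N$, or $0$ if there is none. Put $\tau(k)=\max_J(k-t_J(k))$.

Fix $k$, and let $J=\sigma(k)$, $t=t_J(k)$ and $B=3L\,2^{k-t}E(k)$. By (5) and (7), the quantities $\rho_J(j)$, $|e_I(j)|$ and $\delta$ are at most $B$ for $t\le j\le k$.

Suppose first that a revealing time not exceeding $k-N$ exists. Let $\xi$ and $\zeta$ be the disturbance-free trajectories starting at time $t$ from $\hat x_J(t)$ and $\hat x_I(t)$. For $t\le j\le t+N$,

$$
|\xi(j)-\hat x_J(j)|\le NL^NB,\qquad |\zeta(j)-x(j)|\le(N+1)L^NB .
$$

For $i\in I$ we also have $|y_i-h_i(x)|\le2\delta$. Comparing with the second term of $\rho_J(j)$ gives

$$
\operatorname{dist}\big((h_i(\xi(j)),h_i(\zeta(j))),R_i\big)\le(N+4)L^{N+1}B .
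$$

By (3), $|e_J(t)|\le C_1B$, where $C_1=1+c(N+4)L^{N+1}$. If no such revealing time exists, the same bound holds because $t=0$ and $e_0\le B$.

For $t\le j<k$ we have $|e_J(j+1)|\le L|e_J(j)|+2B$. Hence

$$
|e(k)|\le C_1(1+k-t)L^{k-t}B\le3LC_1(4L)^{\tau(k)}E(k).
$$

It remains to bound $\tau(k)$. In case (a), every time is revealing for every $J$, so $\tau(k)\le N$. In case (b), the slot for $(J,I)$ starts at a revealing time, so $\tau(k)\le2T$.

In case (c), compactness and full support give $\theta\in(0,1)$ such that every ball of radius $1/c$ in $U^N$ has probability at least $\theta$. Given the data up to $y(t)$, time $t$ is thus revealing for $J$ with probability at least $\theta$. Whether it is revealing is determined by time $t+N$. Conditioning successively at the times $k-lN,\dots,k-N$ gives

$$
\Pr(\tau(k)>lN)\le\tbinom pq(1-\theta)^l
$$

for $lN\le k$. For $lN>k$ this probability is zero. So $G(k)=3LC_1(4L)^{\tau(k)}$ has the stated tail. ∎

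The next result shows that irreversibility cannot be weakened.

**Theorem 3.** *Let all sensors have the same reversible channel, and let $p/2\le q<p$. There is a plant satisfying Assumptions 2, 3 and 4(a) for which no estimator satisfies a bound $|e(k)|\le b(k)+\bar\gamma(\delta)$, with $b(k)\to0$ and $\bar\gamma\in$ K, for all attacks allowed by Assumption 1.*

**Proof:** Choose $s\ne t$ with $(s,t),(t,s)\in R$. Take $M=\{s,t\}$, $f(x)=s+t-x$ and $h_i(x)=x$. Rounding one honest reading to $M$ gives an observer with error at most $4\delta$, so the assumptions hold.

Let $x$ and $x'$ be the two disturbance-free trajectories. Partition the sensors into sets $W$ and $W'$, each of size at most $q$. Suppose the sensors in $W'$ report $x$ and those in $W$ report $x'$. For every $\delta>0$, the definition of $R$ shows that these data can arise from $x$ with an attack on $W$. They can also arise from $x'$ with an attack on $W'$. At each time, the error is at least $|s-t|/2$ in one of the two cases. This contradicts the bound for small $\delta$ and large $k$. ∎

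The redundancy in Assumption 3 cannot be reduced in general either. With the channel $s+a^2$, the attacker can hold any $q$ sensors at a constant above their range. The estimate must then come from the other $p-q$ sensors.

### 4.1 Application Example

**Example 1:** Let $x$ be a direction on the unit sphere in $\mathbb R^3$, with $x^+=ux$ and $h_i(x)=c_i^\top x$. Let $U$ be a small closed ball of rotations around $Q_0$, and suppose each pair $(Q_0,c_i^\top)$ is observable.

The closure of the semigroup generated by $U$ is a subgroup of $SO(3)$ with nonempty interior. It is therefore $SO(3)$, and Assumption 2 holds. The rows $c_i^\top$, $c_i^\top u_0$ and $c_i^\top u_1u_0$ are uniformly independent for $u_0,u_1\in U$. Three readings of any one sensor thus determine the state, with error proportional to $\delta$. With open-loop prediction for the first two steps, this gives Assumption 3 for $q=p-1$.

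By Theorem 2, under Assumption 4(b) or (c), one honest sensor suffices against any mixture of irreversible channels. Under unrestricted attacks, this plant requires $q<p/2$. The partition in the proof of Theorem 3 applies, because rotations keep two trajectories a constant distance apart.

## 5 Estimation under One-Sided Attacks

In this section $g_i(s,a)\ge s$ for all $i$, and we drop Assumptions 2–4. Every reading is now an upper bound on the true output, up to noise.

***Nonlinear Systems:*** Suppose $\delta$ is known. Fix a horizon $N$, and let $b=NL^N+2$ and $\omega_k=(u(k),\dots,u(k+N-1))$. Define

$$
X_k=\{\xi\in M:\ h_i(f_{\omega_k|j}(\xi))\le y_i(k+j)+b\delta\ \text{ for all }i\text{ and }0\le j\le N\}.
$$

This closed set contains $x(k)$, whatever the attack. Choose any $\xi(0)\in X_0$ and set

$$
\xi(k)\in\arg\min_{\xi\in X_k}|\xi-f(\xi(k-1),u(k-1))|,\qquad \hat x(k+N)=f_{\omega_k}(\xi(k)). \tag{8}
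$$

This estimator uses neither an observer bank nor $q$. The minimization is nonconvex in general.

Let $\Phi_\omega$ stack the functions $h_i\circ f_{\omega|j}$ for $i\notin W$ and $0\le j\le N$. Let $H_\omega$ be the sum of its entries.

**Theorem 4.** *Suppose $\Phi_{\omega^*}$ is an injective immersion of $M$ for some $\omega^*\in U^N$. If $M$ is unbounded, suppose also that $H_\omega(x)\ge\mu|x|-1/\mu$ for some $\mu>0$, all $x\in M$ and all $\omega$ near $\omega^*$. Then there are a nonempty open set $V\subseteq M\times U^N$ and a constant $C$, independent of $\delta$ and of the attack signals on $W$, such that $(x(t),\omega_t)\in V$ implies*

$$
|\hat x(k)-x(k)|\le C(2L)^{k-t}\delta,\qquad k\ge t+N .
$$

In particular, for $\delta=0$, estimator (8) becomes exact in finite time along every dense orbit of an input-free plant. This includes chaotic plants.

**Proof:** Let $x^*$ minimize $H_{\omega^*}$ on $M$. We claim there are a neighborhood $V$ of $(x^*,\omega^*)$ and a constant $c$ such that

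$$
|x'-x|\le c\max_\nu\,[\Phi_\omega(x')-\Phi_\omega(x)]_\nu
\quad\text{for }(x,\omega)\in V,\ x'\in M. \tag{9}
$$

Otherwise there are $(x_l,\omega^l)\to(x^*,\omega^*)$ and $x_l'\ne x_l$ such that every entry of $\Phi_{\omega^l}(x_l')-\Phi_{\omega^l}(x_l)$ is less than $|x_l'-x_l|/l$. Summing the entries and using the growth condition shows that $x_l'$ is bounded.

Any limit point $x'$ satisfies $\Phi_{\omega^*}(x')\le\Phi_{\omega^*}(x^*)$ entrywise. Since $x^*$ minimizes the sum of the entries, equality holds, and $x'=x^*$.

A limit $v$ of $(x_l'-x_l)/|x_l'-x_l|$ is then a unit tangent vector with $d\Phi_{\omega^*}(x^*)v\le0$. The entries of this vector sum to $dH_{\omega^*}(x^*)v=0$, so they all vanish. This contradicts the immersion property and proves (9).

At time $t$, the honest constraints in $X_t$ give $\Phi_{\omega_t}(\xi(t))-\Phi_{\omega_t}(x(t))\le2b\delta$ entrywise. By (9), $|\xi(t)-x(t)|\le2cb\delta$. Since $x(k)\in X_k$, the projection in (8) gives

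$$
|\xi(k)-x(k)|\le2L|\xi(k-1)-x(k-1)|+2\delta .
$$

Iterating from $t$ and propagating through the last $N$ steps gives the bound. ∎

***Linear Systems:*** Consider

$$
x^+=Ax+Bu+d,\qquad y=Cx+m+a,\qquad a\ge0, \tag{10}
$$

on $\mathbb R^n$, under Assumption 1.

**Theorem 5.** *An estimator for (10) that converges for every initial state and admissible attack, in the absence of noise, exists if and only if:*

1. *for every eigenvector $v$ of $A$ with eigenvalue $|\lambda|\ge1$, the vector $Cv$ has more than $q$ nonzero entries;*
2. *for every real eigenvector $v$ with real eigenvalue $\lambda\ge1$, the vector $Cv$ has more than $q$ positive entries or more than $q$ negative entries.*

*In that case, some estimator satisfies (6) with constant $G$, exponential $\bar\beta$ and linear $\bar\gamma$, where $e_0$ is its initial error. If $A$ has no eigenvalue in $[1,\infty)$, one linear program per step achieves such a bound simultaneously for all $W$ whose complement makes the system detectable.*

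**Proof:** Suppose a condition fails at $(\lambda,v)$. The real or imaginary part of $\lambda^kv$ is a solution $\epsilon(k)$ of $\epsilon^+=A\epsilon$ that does not tend to zero. Both $(C\epsilon)_+$ and $(C\epsilon)_-$ are admissible attacks. A trajectory $x$ with the first attack and $x+\epsilon$ with the second give identical data. No estimator converges for both.

For sufficiency, split off the stable spectral subspace and estimate that part in open loop. Its error is exponentially input-to-state stable and can be counted as measurement noise. So assume all eigenvalues satisfy $|\lambda|\ge1$.

For sets $W,W'$ of size at most $q$, let $\mathcal K$ be the cone of vectors $\epsilon$ such that

$$
C_iA^j\epsilon\le0\ \ (i\notin W),\qquad C_iA^j\epsilon\ge0\ \ (i\notin W'),\qquad j\ge0. \tag{11}
$$

It is closed, convex and invariant under $A$. The invariant subspace $\mathcal K\cap-\mathcal K$ is invisible outside $W$, so it is zero by condition 1.

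By the finite-dimensional Krein–Rutman theorem, a linear map preserving a closed, convex, pointed cone with nonempty interior has an eigenvector in that cone for its spectral radius [18, Ch. 1]. If $\mathcal K\ne\{0\}$, apply this in the span of $\mathcal K$. We obtain $v\in\mathcal K$ with eigenvalue $\lambda\ge1$. The positive entries of $Cv$ lie in $W$ and the negative ones in $W'$, contradicting condition 2.

Hence $\mathcal K=\{0\}$. By compactness of the unit sphere, there are $N$ and $c$, common to all $W,W'$, such that $|\epsilon|$ is at most $c$ times the largest violation of (11) over $j\le N$.

On a window of $N+1$ readings, subtract the known input response and call the result $\tilde y(0),\dots,\tilde y(N)$. Minimize $s\ge0$ over $\xi$ and over sets $W'$ of size at most $q$, subject to

$$
C_iA^j\xi-\tilde y_i(j)\le s\ \ (\text{all }i),\qquad \tilde y_i(j)-C_iA^j\xi\le s\ \ (i\notin W'). \tag{12}
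$$

Let $\Delta$ bound the effect of noise and disturbance on these readings. The true state $x$ at the start of the window is feasible with $W'=W$ and $s=\Delta$. At an optimum, $\xi-x$ therefore violates (11) by at most $2\Delta$ for $j\le N$, so $|\xi-x|\le2c\Delta$. Propagating $\xi$ to the current time gives the bound. Open-loop prediction covers the first $N$ steps.

If $A$ has no eigenvalue in $[1,\infty)$, keep only the first group of inequalities in (11) and (12). Detectability makes the cone pointed, and the Krein–Rutman theorem again makes it zero. The set $W'$ no longer appears, so (12) is a single linear program. ∎

### 5.1 Application Examples

**Example 2:** A vehicle $x^+=x+u$ in the plane measures its ranges $h_i(x)=(1+|x-b_i|^2)^{1/2}$ to elevated beacons, and attacks can only lengthen them. Take one honest beacon and a word that visits three non-collinear positions. Differences of the squared ranges are affine in $x$ and determine it, so $\Phi_\omega$ is an injective immersion. The growth condition also holds. Theorem 4 therefore applies however many other beacons are attacked. The three positions play the role of the three verifiers in [11].

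**Example 3:** Let $A$ rotate the plane through an angle in $(0,\pi)$, and let all rows of $C$ be nonzero. Theorem 5 allows $q=p-1$. For the integrator $x^+=x+u$ with $C=(1,-1)^\top$, condition 2 fails at $q=1$. This plant is invertible and, with $U=[-1,1]$, controllable. Hence compactness cannot simply be omitted from Theorem 2.

## 6 Isolation of Attacked Sensors

Assume the setting of Theorem 2, case (a) or (b), with $\delta$ known. Let $\bar e(k)=G\big(\bar\beta(\operatorname{diam}M,k)+\bar\gamma(\delta)\big)$, and define

$$
\hat W(k)=\{i:\ |y_i(k)-h_i(\hat x(k))|>L\bar e(k)+2\delta\}.
$$

**Corollary 1.** *For every $k$, $\hat W(k)\subseteq W$. Moreover, $\hat W(k)$ contains every sensor with $|y_i(k)-h_i(x(k))|>2L\bar e(k)+2\delta$.*

**Proof:** By (6), $|h_i(\hat x)-h_i(x)|\le L\bar e$. Honest sensors satisfy $|y_i-h_i(x)|\le2\delta$. Both claims follow from the triangle inequality. ∎

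## 7 Conclusion

We have determined which continuous attack channels force an honest majority within the class of invertible, approximately controllable plants on compact manifolds without boundary. They are exactly the reversible ones. For irreversible channels, and under the stated input conditions, the observers for $p-q$ sensors and one scalar test per observer give an attack-independent error bound for any $q<p$. For one-sided attacks, we have also given an estimator without a bank and an exact test for linear plants.

The results concern restricted channels and leave the limit for unrestricted attacks unchanged. The constants in Theorem 1 come from compactness and are not explicit. Under public probing, our bound on the gain grows exponentially with the probing period.
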